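\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
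\newcommand{\DERS}{\mathrm{DERS}}

\title{Drawing from a Noisy Reservoir:\\ Minimax Long-Term Effect Prediction at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Experiment Reservoir Surrogate (ERS) of Hartog, Lei, Rahurkar, Sahni and Tang predicts the long-term effect of a new experiment from $d$ short-term effects, using $n$ completed experiments. Its excess mean squared error is $O_\P(n^{-4/(d+4)})$ when the effects are observed exactly and have a smooth density bounded away from zero. We remove both conditions. For Gaussian sampling noise of any known size $\sigma\in[0,1]$, an arbitrary bounded distribution of short-term effects, and a H\"older regression function of any order $\beta$, we determine the minimax excess error up to constants, with all logarithmic factors. A denoised version of ERS attains it without knowing $\beta$, and has squared bias $O(1/n)$. The rate need not be monotone in $\sigma$. If $d(\beta-1)>2\beta$, it rises from $n^{-2\beta/(2\beta+d)}$ at $\sigma=0$ to $n^{-2/d}$ at $\sigma=n^{-1/d}$. At fixed $\sigma>0$ it falls to $n^{-1}(\log n/\log\log n)^{d}$, with exponent $d+1$ if short-term and long-term sampling errors are correlated.
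\end{abstract}

\section{Introduction}

An experimentation platform usually has to act on an experiment before its long-term effect can be measured. The surrogate index \citep{athey} fills this gap with unit-level data, under surrogacy and comparability assumptions. A platform that has completed many long experiments has another option, which is to learn across experiments how short-term effects predict long-term ones.

\citet{hartog} develop this option as the Experiment Reservoir Surrogate (ERS), a local-linear regression of long-term on short-term average treatment effects (ATEs). Their main result, Theorem 3.4, concerns $n$ experiments, $d$ short-term ATEs and a bandwidth $h$. It gives ERS a reducible error of $O_\P(h^4+1/(nh^d))$, a squared bias of $O_\P(h^4+1/n)$, and no approximation error. The resulting bound on the excess mean squared error (MSE) is $O_\P(n^{-4/(d+4)})$.

Two hypotheses limit this theorem. The short-term ATEs must have a three times differentiable density, bounded below on a convex support. This excludes a point mass of null experiments, as well as clusters of similar ones. More importantly, estimated ATEs are taken to equal the true ATEs. In online experiments, effects are often comparable to their standard errors, and the errors at different horizons are correlated because they come from the same users. \citet{tripuraneni} and \citet{bibaut} correct for this noise when the predictor is linear.

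Several literatures treat parts of the nonparametric problem. Without noise, the minimax rate for a $\beta$-smooth regression function is $n^{-2\beta/(2\beta+d)}$ \citep{stone}, and distribution-free upper bounds are well developed \citep{gyorfi,yang}. With Gaussian noise of fixed size, recovering the latent regression function is logarithmically slow \citep{fan}, while prediction from contaminated covariates can be much faster \citep{carroll09}. Denoising the short-term effects themselves is the empirical Bayes problem \citep{jiang}. For a scalar bounded prior and fixed noise, its minimax regret is of order $n^{-1}(\log n/\log\log n)^2$ \citep{pw,chenwu}. \citet{kang} treat known polynomial functions of the latent mean, and \citet{liu} obtains sharp rates in every dimension, uniformly in scale, under tail constraints on the prior. These sharp results involve no unknown regression function. In the reservoir problem, the regression function and the prior are both unknown.

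We determine the minimax excess MSE for this problem up to constants, jointly in $n$, the noise level and the noise correlation. To our knowledge, no such characterization was previously available. The noiseless endpoint is the classical rate, and our contribution is the rest of the range, together with one procedure that is optimal throughout it. Specialized to the assumptions of \citet{hartog}, the procedure has excess MSE $O(n^{-6/(d+6)})$ and squared bias $O(1/n)$, both in expectation.

In Section \ref{sec:method} we describe the model and the procedure, Denoised ERS (DERS). In Section \ref{sec:decomp} we decompose the MSE and show that correlated noise gives ERS a positive approximation error. In Section \ref{sec:upper} we bound each error component of DERS, and in Section \ref{sec:lower} we give the matching lower bound. Section \ref{sec:summary} compares the results with earlier ones. All proofs are in Appendix \ref{app:proofs}.

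\section{Our Method: Denoised Experiment Reservoir Surrogate}\label{sec:method}

\subsection{Setting}

Each experiment has a vector $S\in\R^d$ of true short-term ATEs and a true long-term ATE $\tau_T$, with estimates $X$ and $Y$. One may append other short-term quantities, such as control means, to $S$. Experiments $i=0,1,\dots,n$ are i.i.d. We observe the reservoir $\{(X_i,Y_i)\}_{i=1}^n$ and predict $\tau_T$ for experiment $0$ from $X_0$. We drop the index $0$ and write $|\cdot|$ for the Euclidean norm.

\begin{assumption}\label{ass:noise}
For known $\sigma\in[0,1]$ and $\varrho\in\R^d$ with $|\varrho|\le1$,
\[
X=S+\sigma Z,\qquad Y=\tau_T+\sigma\varrho'Z+\xi,
\]
where $(S,\tau_T)\sim F$, $Z\sim N(0,I_d)$ and $\xi$ are independent, $\E\xi=0$, and $\E\xi^2\le1$.
\end{assumption}

This is the usual normal approximation for estimated ATEs, with $\sigma^{-2}$ proportional to the number of users in an experiment. A joint error covariance $\sigma^2\Sigma$, with $\Sigma$ fixed, known and nonsingular, reduces to this form after a linear change of units. The model of \citet{hartog} has $\sigma=0$ and $\xi=0$.

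\begin{assumption}\label{ass:class}
The distribution $F$ belongs to the class $\cF(\beta,H)$ defined by the following conditions.
\begin{itemize}
\item $|S|\le1$ and $\Var(\tau_T\mid S)\le1$ almost surely.
\item $\E[\tau_T\mid S]=r(S)$ for a function $r$ on the unit ball whose partial derivatives of order less than $\beta$ are bounded by $H$. Those of order $\lceil\beta\rceil-1$ are H\"older with exponent $\beta+1-\lceil\beta\rceil$ and constant $H$.
\end{itemize}
\end{assumption}

The distribution of $S$ need not have a density. The method uses an integer upper bound $b\ge\beta$, but neither $\beta$ nor $H$. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $(d,\beta,b,H)$.

\subsection{Denoised Experiment Reservoir Surrogate}

The best predictor is $g(X)=\E[\tau_T\mid X]$. Put $Y^\circ=Y-\varrho'X$ and $r^\circ(s)=r(s)-\varrho's$. Since $Y^\circ=\tau_T-\varrho'S+\xi$,
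\begin{equation}\label{eq:split}
g(X)=g^\circ(X)+\varrho'\E[S\mid X],\qquad g^\circ(X):=\E[Y^\circ\mid X]=\E[r^\circ(S)\mid X].
\end{equation}
DERS estimates $g^\circ$ by linear regression among experiments that fall in the same cube. Its features are estimated conditional expectations of functions of $S$, an idea that goes back to the structural regression splines of \citet{carroll99}. The regression itself is the following variant of least squares.

\begin{definition}[\citealp{fw}]
Let $\cV$ be spanned by the coordinates of a feature map $\Phi$. Given data $(x_i,y_i)$, let $\Sigma_x=\Phi(x)\Phi(x)'+\sum_i\Phi(x_i)\Phi(x_i)'$, with pseudoinverse $\Sigma_x^+$. The \emph{FW fit} on $\cV$ is
\[
x\longmapsto\{1-\Phi(x)'\Sigma_x^+\Phi(x)\}\,\Phi(x)'\Sigma_x^+\sum_i\Phi(x_i)y_i .
\]
\end{definition}

For $\sigma>0$, let $f$ be the density of $U=X/\sigma$. Write $\cP_j$ for the polynomials of degree at most $j$, and $\He_\alpha$ for the Hermite polynomials. Then
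\[
s_\alpha(U):=\frac{\partial^\alpha f(U)}{f(U)}=(-1)^{|\alpha|}\,\E[\He_\alpha(Z)\mid U].
\]
For $P\in\cP_b$, let $P_\sigma(x)=\E P(x+\sigma Z)$. Expanding $z\mapsto P(X-\sigma z)$ in Hermite polynomials gives a higher-order form of Tweedie's formula:
\begin{equation}\label{eq:tweedie}
P^\sharp(X):=\E[P(S)\mid X]=P_\sigma(X)+\sum_{1\le|\alpha|\le b}\frac{\sigma^{|\alpha|}}{\alpha!}\,\partial^\alpha P_\sigma(X)\,s_\alpha(U).
\end{equation}

Section \ref{sec:first} constructs an estimate $\tilde f$ of $f$ and a set $\cT$ on which it is used. Put $\hat s_\alpha=\one_{\cT}\,\partial^\alpha\tilde f/\tilde f$, and let $\hat s$ be the vector of first-order terms. Define $\hat P^\sharp$ by \eqref{eq:tweedie} with $\hat s_\alpha$ in place of $s_\alpha$. Let $\hat S(X)$ be the projection of $X+\sigma\hat s(U)$ onto the unit ball. If $n\sigma^d\le1$, which includes $\sigma=0$, we take $\cT=\emptyset$, and every term involving $\one_\cT$ is zero.

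For a dyadic $h\le1$ and an integer $j\ge0$, partition $[-2,2]^d$ into cubes $B$ of side $h$. Let $\cV_{h,j}$ be the span of the features
\[
\one\{X\in B\}\,\hat P^\sharp(X)\quad(P\in\cP_b),\qquad
\one\{X\in B,\ U\in\cT\}\,\frac{P(U)}{\tilde f(U)}\quad(P\in\cP_j).
\]
These spaces are used when $\sigma\le\sigma_*:=n^{-1/(4b+2d)}$. For larger noise, one space $\cV_*$ suffices, and it is also defined in Section \ref{sec:first}. Algorithm \ref{alg:ders} lists the steps.

\begin{algorithm}[t]
\caption{Denoised Experiment Reservoir Surrogate (DERS)}\label{alg:ders}
\begin{algorithmic}
\STATE {\bfseries Input:} the reservoir, the target vector $X$, and $(\sigma,\varrho,b)$.
\vspace{0.15cm}
\STATE {\bfseries Procedure:}
\STATE Form five disjoint folds of $m=\lfloor n/5\rfloor$ experiments.
\STATE If $n\sigma^d>1$, compute $(\tilde f,\cT)$ from folds 1 and 2.
\STATE If $\sigma>\sigma_*$, let $\hat g^\circ$ be the FW fit of $Y^\circ$ on $\cV_*$ from fold 3.
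\STATE If $\sigma\le\sigma_*$, compute the FW fits of $Y^\circ$ on $\cV_{h,j}$ from fold 3, for all dyadic $h\in[1/n,1]$ and $0\le j\le\log^2n$. Let $\hat g^\circ$ be the FW fit of $Y^\circ$ on the span of these fits, from fold 4.
\STATE Set $\check g=\hat g^\circ+\varrho'\hat S$.
\vspace{0.15cm}
\STATE {\bfseries Output:} $\hat g_{\DERS}(X)=\check g(X)+m^{-1}\sum_{i\in\text{fold 5}}\{Y_i-\check g(X_i)\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Learning the distribution of short-term estimates}\label{sec:first}

As in \citet{liu}, we fit polynomials on blocks, with weights based on the reciprocal of a pilot density estimate. For $\lambda\ge1$ define
\begin{equation}\label{eq:kD}
k(\lambda)=\frac{\lambda}{\log(e+\sigma^2\lambda)},\qquad D(\lambda)=\Big\{\frac{\sqrt\lambda}{\sigma}+k(\lambda)\Big\}^d .
\end{equation}
These will be the polynomial degree and the number of coefficients needed for accuracy $e^{-\lambda}$. With a sufficiently large constant $A=A(d,b)$, set
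\[
M=1/\sigma,\quad \ell=\log(e+n\sigma^d),\quad \Omega=2\sqrt\ell,\quad \kappa=\lceil Ak(\ell)\rceil,\quad L=20\sqrt\kappa .
\]
Let $\cX=[-\bar M,\bar M]^d$ with $\bar M=\Omega\lceil1+M/\Omega\rceil$, and let $\phi$ be the $N(0,I_d)$ density. There are two cases.
\begin{itemize}
\item \textbf{Case I} ($\sigma^2\ell\le1$). Partition $\cX$ into cubes $Q$ of side $\Omega$, called blocks, and put $\gamma=1$.
\item \textbf{Case II} ($\sigma^2\ell>1$). Use the single block $Q=\cX=[-2\Omega,2\Omega]^d$, and put $\gamma=\phi$.
\end{itemize}
With $K(x)=\Omega^de^{-2\Omega|x|_1}$ and $q_0=\Omega^{d+1}/m$, the pilot estimate and the weights are
\[
q(x)=q_0+\frac1m\sum_{i\in\text{fold 1}}K(x-U_i),\qquad
\omega_Q(x)=\sup_{y\in Q}\frac{\gamma(y)}{q(y)}\,e^{-L|x-y|}.
\]
Let $(\psi_l)$ be an orthonormal basis of $\cP_\kappa$ for the norm $\|v\|_Q^2=\int_{\R^d}v^2\omega_Q\gamma$. Define
\[
\tilde p_Q=\sum_l\psi_l\cdot\frac1m\sum_{i\in\text{fold 2}}\psi_l(U_i)\,\omega_Q(U_i),\qquad
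\tilde f=\gamma\tilde p_Q\ \text{ on }Q,
\]
and $\cT=\{x\in\cX:\tilde f(x)\ge c_0q(x)\}$ with $c_0=2^{-d-3}$.

Finally, partition $\cX$ into $\lceil2\bar M\ell^{1/3}\rceil^d$ congruent cubes, called cells. The space $\cV_*$ is spanned by two kinds of functions of $U$: the functions $\one_{Q\cap\cT}P/\tilde p_Q$ with $P\in\cP_\kappa$, and the indicators of the cells multiplied by $\one_{\cT^c}$.

\section{Theory of DERS and Other Methods}\label{sec:theory}

\subsection{Excess error and its decomposition}\label{sec:decomp}

Write $\E^{(0)}$ and $\Var^{(0)}$ for moments over the target experiment given the reservoir, and put $\|V\|^2=\E^{(0)}V^2$. For any predictor $\hat g$, orthogonality gives
\begin{align*}
\mathrm{MSE}(\hat g)&:=\|\hat g(X)-\tau_T\|^2=\E\Var(\tau_T\mid X)+\|\hat g-g\|^2,\\
\|\hat g-g\|^2&=\underbrace{\{\E^{(0)}\hat g(X)-\E\tau_T\}^2}_{\mathrm{Bias}^2(\hat g)}+\Var^{(0)}\{\hat g(X)-g(X)\}.
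\end{align*}
We call $\|\hat g-g\|^2$ the excess MSE. Following \citet{hartog}, if $\hat g$ has a limit $g_\infty$, we split the last variance into the approximation error $\mathrm{AE}(\hat g)=\Var\{g_\infty(X)-g(X)\}$ and a remainder, the reducible error $\mathrm{RE}(\hat g)$.

ERS regresses $Y$ on $X$, so its target is $\E[Y\mid X]$. With correlated noise this differs from $g$, as \citet{bibaut} stress in the linear case.

\begin{proposition}\label{prop:ers}
Under Assumptions \ref{ass:noise} and \ref{ass:class}, a predictor with limit $\E[Y\mid X]$ satisfies $\sigma^4|\varrho|^2/2\le\mathrm{AE}\le\sigma^2|\varrho|^2$. The upper bound is attained when $S$ is constant.
\end{proposition}

\subsection{Benefit of denoising: analysis of DERS}\label{sec:upper}

Let $h_*=n^{-1/(2\beta+d)}$ and $k_n=\log n/\log(e+\sigma^2\log n)$. Define
\begin{equation}\label{eq:rate}
R(n,\sigma)=
\begin{cases}
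n^{-\frac{2\beta}{2\beta+d}}+\dfrac{\sigma^2\log^{1+d/2}(e+n\sigma^d)}{1+n\sigma^d}, & 0\le\sigma\le h_*,\\[3mm]
\dfrac{\log^{d/2}(e+n\sigma^{2\beta+d})}{n\sigma^d}, & h_*<\sigma\le(\log n)^{-1/2},\\[3mm]
\dfrac{k_n^d\,(1+|\varrho|^2\sigma^2k_n)}{n}, & (\log n)^{-1/2}<\sigma\le1.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{ass:noise} and \ref{ass:class} hold with $0<\beta\le b$. There are constants $C$ and $n_0$, depending only on $(d,\beta,b,H)$, such that the following hold for all $n\ge n_0$, $\sigma\in[0,1]$ and $|\varrho|\le1$.
\begin{itemize}
\item \textbf{Reducible error.} $\E[\mathrm{RE}(\hat g_{\DERS})]=\E\Var^{(0)}\{\hat g_{\DERS}(X)-g(X)\}\le C\,R(n,\sigma)$.
\item \textbf{Squared bias.} $\E[\mathrm{Bias}^2(\hat g_{\DERS})]\le C/n$.
\item \textbf{Approximation error.} The limit of $\hat g_{\DERS}$ is $g$, so $\mathrm{AE}(\hat g_{\DERS})=0$.
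\end{itemize}
Moreover, $\E\|\hat g_{\DERS}-g\|^2\le C\,R(n,\sigma)$.
\end{theorem}

The proof is in Appendix \ref{app:upper}. The two terms in the first line of \eqref{eq:rate} are the cost of learning $r$ and the cost of learning how to shrink $X$ toward $S$. Once $\sigma$ exceeds the noiseless bandwidth $h_*$, the smoothing caused by the noise determines the polynomial order of the rate, and $\beta$ enters only through a logarithm.

\subsection{Can another method do better? A matching lower bound}\label{sec:lower}

Fix any distribution of $\xi$ allowed by Assumption \ref{ass:noise}, and let
\[
\mathcal M(n,\sigma)=\inf_{\hat g}\sup_{F\in\cF(\beta,H)}\E\|\hat g-g\|^2,
\]
where $\hat g$ ranges over all predictors built from the reservoir.

\begin{theorem}\label{thm:lower}
Let $\beta>0$ and $H\ge3$. There are constants $c>0$ and $n_0$, depending only on $(d,\beta)$, such that $\mathcal M(n,\sigma)\ge c\,R(n,\sigma)$ for all $n\ge n_0$, $\sigma\in[0,1]$ and $|\varrho|\le1$. Hence $\mathcal M(n,\sigma)\asymp R(n,\sigma)$.
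\end{theorem}

The proof is in Appendix \ref{app:lower}. The condition $H\ge3$ ensures that the class contains the linear functions used there. The two theorems identify the noise level at which the reservoir is hardest to learn from.

\begin{corollary}\label{cor:peak}
Under the conditions of Theorem \ref{thm:lower}, the following hold for large $n$.
\begin{itemize}
\item \textbf{Worst noise level.} $\sup_{\sigma\in[0,1]}\mathcal M(n,\sigma)\asymp n^{-2\beta/(2\beta+d)}+n^{-2/d}$, and this order is attained at $\sigma=n^{-1/d}$. It exceeds the noiseless rate exactly when $d(\beta-1)>2\beta$.
\item \textbf{Fixed noise level.} For fixed $\sigma>0$ and $\varrho$, $\mathcal M(n,\sigma)$ is of order $n^{-1}(\log n/\log\log n)^{d}$ if $\varrho=0$, and of order $n^{-1}(\log n/\log\log n)^{d+1}$ otherwise.
\end{itemize}
\end{corollary}

These statements concern the excess MSE. The irreducible error is nondecreasing in $\sigma$, so they do not suggest running smaller experiments.

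\subsection{Summary of comparisons}\label{sec:summary}

After rescaling, the assumptions of \citet[Theorem 3.4]{hartog} imply ours with $\sigma=0$, $\beta=3$ and some $H$. Their conditional mean assumption on control outcomes makes the two irreducible errors equal. Theorem \ref{thm:upper} then lowers their bound on the reducible error from $n^{-4/(d+4)}$ to $n^{-6/(d+6)}$, and their bound on the squared bias from $n^{-4/(d+4)}$ to $1/n$. It needs no density, convex support or fourth moment. Theorem \ref{thm:lower} shows that their rate cannot simply be carried over to the larger model. For $d\ge5$ and $\sigma=n^{-1/d}$, no method attains $n^{-4/(d+4)}$ over $\cF(\beta,H)$, however large $\beta$ is. With their $d=14$ and with $\beta=3$, the minimax rate is $n^{-3/10}$ without noise and $n^{-1/7}$ at the worst noise level.

The first stage of DERS overlaps with recent work on empirical Bayes. In Case I, a first-order bound of the same size as in Lemma \ref{lem:first}(a) can be obtained from \citet[Proposition 4]{liu}. For $d=1$ and fixed $\sigma$, that rate is due to \citet{chenwu}. We prove the first-stage bounds in full because the regression also needs higher derivatives, density ratios, and uniformity in $\sigma$ in Case II. Our trace inequality \eqref{eq:trace} is a multivariate Hilbert--Schmidt counterpart of \citet[Lemma 9]{chenwu}. The lower bound follows the perturbation scheme of \citet{pw} and uses separated sites with revealed labels, as in \citet{liu}.

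\section{Conclusion}

We have determined how accurately a reservoir of noisy experiments can be used to learn the best long-term prediction, with no regularity imposed on the distribution of bounded short-term effects. DERS attains this accuracy from aggregate data and adapts to the smoothness of the regression function.

The dimension is fixed throughout, the constants are not optimized, and we have not tested DERS on data. We also assume a common known Gaussian noise level. Reservoir experiments with a smaller error covariance can be brought into the model by adding independent noise, but the optimal use of unequal experiment sizes remains open.

\appendix
\section{Proofs}\label{app:proofs}

For $\sigma>0$, write $\Theta=S/\sigma$ and let $G$ be its distribution. Thus $|\Theta|\le M$, $U=\Theta+Z$ and $f=G*\phi$.

\subsection{Proof of Proposition \ref{prop:ers}}

The variable $V=\E[Y\mid X]-g(X)=\sigma\varrho'\E[Z\mid X]$ has variance at most $\sigma^2|\varrho|^2$, with equality if $S$ is constant. Also $\Cov(V,\varrho'X)=\sigma^2|\varrho|^2$ and $\Var(\varrho'X)\le2|\varrho|^2$. The Cauchy--Schwarz inequality gives the lower bound.\qed

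\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We begin with the risk bound of \citet{fw}, in the conditional second moment form used by \citet{yang}.

\begin{lemma}\label{lem:fw}
Let $\hat v$ be the FW fit on a fixed space $\cV$ from $m$ i.i.d. copies of $(X,Y^\circ)$. Then
\[
\E\|\hat v-g^\circ\|^2\le\inf_{v\in\cV}\|v-g^\circ\|^2+C\dim(\cV)/m .
\]
\end{lemma}

\begin{proof}
Include the test pair as observation $m+1$. Let $h_i$ and $e_i$ be the leverages and residuals of least squares on all $m+1$ pairs, and put $a_i=(1-h_i)^2$. The FW prediction at $i$ from the other pairs is $\hat y_i=(1-h_i)\{(1-h_i)y_i-e_i\}$. By the Cauchy--Schwarz inequality,
\[
(y_i-\hat y_i)^2=\{(1-a_i)y_i+\sqrt{a_i}\,e_i\}^2\le(1-a_i)y_i^2+e_i^2\le2h_iy_i^2+e_i^2 .
\]
We have $\sum_ih_i\le\dim\cV$, $\E[(Y^\circ)^2\mid X]\le(H+1)^2+2$, and $\sum_ie_i^2\le\sum_i\{y_i-v(x_i)\}^2$ for every $v\in\cV$. Average over $i$, use exchangeability, and subtract $\E\Var(Y^\circ\mid X)$.
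\end{proof}

The next three lemmas concern the first stage when $n\sigma^d>1$. Write $k=k(\ell)$ and $D=D(\ell)$. The number of blocks times $\dim\cP_\kappa$ is $O(D)$. In Case I, $\ell/2\le k\le\ell$. In Case II, $M^2\le2k$. Since $k\ge\ell/\log(e+\ell)$ and the volume of $\cX$ satisfies $|\cX|\asymp(M+\sqrt\ell)^d$,
\begin{equation}\label{eq:count}
e^{-\ell}\le\frac Dn,\qquad \ell^{d/2}|\cX|\lesssim D\log^d(e+\ell),\qquad q_0|\cX|\lesssim\sqrt\ell\,\log^d(e+\ell)\frac Dn\lesssim\frac{kD}n .
\end{equation}
Put $f_*=K*f$, $\bar q=\E q=q_0+f_*$, and $\Lambda_Q=\sup_Q\bar q/q$. The logarithms of $K$, $K*\phi$, $f_*$, $q$ and $\bar q$ are all $2\sqrt d\,\Omega$-Lipschitz.

\begin{lemma}\label{lem:pilot}
The pilot estimate has the following properties.
\begin{itemize}
\item[(a)] $f\lesssim f_*$, and $s_\alpha^2f\lesssim\ell^{|\alpha|}f_*$ for $|\alpha|\le b$.
\item[(b)] $f_*\le(4/3)^df+\varepsilon$ for a function $\varepsilon\ge0$ with $\int\varepsilon\lesssim e^{-2\ell}$.
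\item[(c)] $\E\Lambda_Q^2\lesssim1$ for each block, and $\bar q(x)\P\{q(x)\ge2\bar q(x)\}\lesssim1/n$ for each $x$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the identity $K*\phi(z)=\phi(z)\int K(y)e^{z'y-|y|^2/2}\,dy$.

(a) Restrict the integral to $1/\Omega\le|y_i|\le2/\Omega$, with each $y_i$ having the sign of $z_i$. This gives $K*\phi(z)\gtrsim\phi(z)e^{|z|_1/\Omega}$. Hence $\He_\alpha^2\phi\lesssim\ell^{|\alpha|}K*\phi$. Convolve with $G$, and note that $s_\alpha^2f\le G*(\He_\alpha^2\phi)$ by Jensen's inequality.

(b) If $|z|_\infty\le\Omega$, the integral is at most $\prod_i\{1-z_i^2/(4\Omega^2)\}^{-1}\le(4/3)^d$. A Chernoff bound with parameter $\Omega$ shows that $K*\phi$ gives mass at most $3de^{-\Omega^2/2}$ to the remaining set. Let $\varepsilon$ be the convolution of this remaining part with $G$.

(c) The variable $mq(x)/\Omega^d$ is $\Omega$ plus a sum of independent variables in $[0,1]$. Its mean is $\nu=m\bar q(x)/\Omega^d\ge\Omega$. Bernstein's inequality gives $\P\{|q(x)-\bar q(x)|\ge\bar q(x)/2\}\le2e^{-\nu/10}$. The second claim follows because $\Omega^d\nu e^{-\nu/10}\lesssim1$. We always have $\bar q(x)/q(x)\le\nu$, so
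\[
\E\big[\{\bar q(x)/q(x)\}^2\,\one\{\bar q(x)>2q(x)\}\big]\le2\nu^2e^{-\nu/10}\lesssim e^{-\Omega/20}.
\]
By the Lipschitz property, $\Lambda_Q$ is at most a constant times the maximum of $\bar q/q$ over a $1/\Omega$-net of $Q$. Such a net has $O(\Omega^{2d})$ points. Therefore $\E\Lambda_Q^2\lesssim1+\Omega^{2d}e^{-\Omega/20}\lesssim1$.
\end{proof}

For a function $u$ with $|u|\le1$, put $p_u(x)=\gamma(x)^{-1}\int u(\theta)\phi(x-\theta)\,dG(\theta)$. Write $p=f/\gamma$ for the case $u=1$. Let $\mu_Q=\int_Qf_*$ in Case I and $\mu_Q=1$ in Case II, so that $\sum_Q\mu_Q\le1$. Call $\alpha$ \emph{admissible} if $|\alpha|\le b$ in Case I, or $|\alpha|\le1$ in Case II. For large $A$,
\begin{equation}\label{eq:sup}
\sup_x\omega_Q(x)p(x)\lesssim\Lambda_Q .
\end{equation}
Indeed, in Case I we have $p(x)\lesssim\bar q(x)\le\bar q(y)e^{L|x-y|}$. In Case II we have $|\nabla\log p|\le M\le L$, so $\gamma(y)p(x)\le f(y)e^{L|x-y|}\lesssim\bar q(y)e^{L|x-y|}$.

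\begin{lemma}\label{lem:approx}
If $A$ is large enough, then for each $Q$ and $u$ there is $v\in\cP_\kappa$ such that $\|\partial^\alpha(p_u-v)\|_Q^2\lesssim\Lambda_Q\mu_Qe^{-2\ell}$ for all admissible $\alpha$.
\end{lemma}

\begin{proof}
Let $v$ be the Taylor polynomial of $p_u$ of degree $\kappa$ at the center $x_Q$ of $Q$, and put $j=\kappa+1-|\alpha|$. Constants $C$ in this proof do not depend on $A$.

\medskip\noindent\textbf{Case I.} For real $z$ and complex $\zeta$, we have $|\phi(z+\zeta)|\le e^{-|z|^2/4+3|\zeta|^2/2}$. Also
\[
K*\phi(z)\gtrsim e^{-2\sqrt d\,\Omega|z|}\ge e^{-4d\Omega^2}e^{-|z|^2/4}.
\]
Cauchy's estimate on a unit polydisc therefore gives $|\partial^\alpha p_u(x+\zeta)|\le e^{C\ell+3|\zeta|^2}f_*(x)$. Apply Cauchy's estimate again, along a line with radius $\sqrt{j/6}$, to bound the Lagrange remainder. With $t=|x-x_Q|$, we obtain
\[
|\partial^\alpha(p_u-v)(x)|^2\le e^{C\ell+4\sqrt d\,\Omega t}f_*(x_Q)^2\,(6et^2/j)^j .
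\]
Since $q\ge f_*/\Lambda_Q$ on $Q$, we also have $\omega_Q(x)\le\Lambda_Qe^{C\ell+C\sqrt{\kappa\ell}-Lt}/f_*(x_Q)$. For large $A$, $4\sqrt d\,\Omega\le L/4$. Maximizing over $t$ gives
\[
(6et^2/j)^je^{-Lt/2}\le\{96j/(eL^2)\}^j\le e^{-j},
\]
because $j\le2\kappa$ and $L^2=400\kappa$. The remaining factor $e^{-Lt/4}$ has bounded integral, and $f_*(x_Q)\le e^{C\ell}\mu_Q$. Thus the squared norm is at most $\Lambda_Q\mu_Q\exp(C\ell+C\sqrt{\kappa\ell}-\kappa)$. The claim follows since $\kappa\ge A\ell/2$.

\medskip\noindent\textbf{Case II.} Here $x_Q=0$ and $p_u(x)=\int u(\theta)e^{x'\theta-|\theta|^2/2}\,dG(\theta)$. Hence
\[
|\partial^\alpha(p_u-v)(x)|\le M\,(M|x|)^je^{M|x|}/j!.
\]
By \eqref{eq:sup}, $\omega_Q(x)\lesssim\Lambda_Qe^{M|x|+M^2/2}$. Use $3M|x|\le18M^2+|x|^2/8$ and $|x|^{2j}\le4^jj!\,e^{|x|^2/4}$ to get
\[
\|\partial^\alpha(p_u-v)\|_Q^2\lesssim\Lambda_Qe^{20M^2}(4eM^2/j)^j .
\]
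Put $t=\sigma^2\ell>1$. For large $A$, we have $j/M^2\ge\kappa/M^2\ge At/\log(e+t)\ge4e\sqrt{e+t}$. The right side is then at most $\Lambda_Qe^{20\ell}(e+t)^{-\kappa/2}\le\Lambda_Qe^{20\ell-A\ell/2}$.
\end{proof}

\begin{lemma}\label{lem:fit}
For admissible $\alpha$, let $W_\alpha=\sum_Q\Lambda_Q\|\partial^\alpha(\tilde p_Q-p)\|_Q^2$. Then $\E W_\alpha\lesssim\ell^CD/n$. Moreover, $\E W_0\lesssim D/n$, and $\E W_\alpha\lesssim kD/n$ if $|\alpha|=1$.
\end{lemma}

\begin{proof}
Condition on fold 1 and fix $Q$. Let $N=\dim\cP_\kappa$ and $w=\omega_Q\gamma$. The weight $w$ decays exponentially, and $\partial_i\log w=-\iota x_i+a_i(x)$ almost everywhere. Here $|a_i|\le L$, and $\iota$ is $0$ in Case I and $1$ in Case II. Regard $\partial_i$ as an operator on $(\cP_\kappa,\|\cdot\|_Q)$. Integration by parts gives
\[
\|\partial_i\|_{\rm HS}^2=\sum_l\int(\partial_i\psi_l)^2w=-\tr(\partial_i^2)+\iota\tr(x_i\partial_i)-\sum_l\int a_i\psi_l(\partial_i\psi_l)\,w .
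\]
Traces do not depend on the inner product. In the monomial basis, $\tr(\partial_i^2)=0$ and $\tr(x_i\partial_i)\le\kappa N$. The last sum is at most $L\sqrt N\|\partial_i\|_{\rm HS}$ in absolute value. Hence
\begin{equation}\label{eq:trace}
\|\partial_i\|_{\rm HS}^2\le N(2\kappa+L^2)\lesssim Nk .
\end{equation}
By submultiplicativity, $\|\partial^\alpha\|_{\rm HS}\lesssim\ell^C$ for every admissible $\alpha$.

Let $\Pi$ be the orthogonal projection onto $\cP_\kappa$. Since $\E[\psi_l(U)\omega_Q(U)]=\int\psi_lpw$, the mean of $\tilde p_Q$ is $\Pi p$. If $\|\psi\|_Q=1$, then \eqref{eq:sup} gives $\E[\psi(U)^2\omega_Q(U)^2]=\int\psi^2w\,\omega_Qp\lesssim\Lambda_Q$. The covariance matrix of the coefficients of $\tilde p_Q$ thus has operator norm $O(\Lambda_Q/n)$, and
\[
\E\|\partial^\alpha(\tilde p_Q-\Pi p)\|_Q^2\lesssim\Lambda_Q\|\partial^\alpha\|_{\rm HS}^2/n .
\]
With $v$ from Lemma \ref{lem:approx} for $u=1$, we have $\Pi p-p=\Pi(p-v)+(v-p)$. Therefore
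\[
\|\partial^\alpha(\Pi p-p)\|_Q^2\lesssim\ell^C\Lambda_Q\mu_Qe^{-2\ell}\lesssim\Lambda_Q\mu_Qe^{-\ell}.
\]
Multiply both bounds by $\Lambda_Q$, sum over blocks, and average over fold 1 using Lemma \ref{lem:pilot}(c) and \eqref{eq:count}.
\end{proof}

We record how these norms control errors on and off $\cT$. On $Q$ we have $\omega_Q\ge\gamma/q$, and on $Q\cap\cT$ we have $0<1/\tilde p_Q\le\gamma/(c_0q)$. So every function $v$ satisfies
\begin{equation}\label{eq:onT}
c_0^2\int_{Q\cap\cT}(v/\tilde p_Q)^2\,\bar q\le\int_Q(\gamma v/q)^2\,\bar q\le\Lambda_Q\|v\|_Q^2 .
\end{equation}
Next, $\cT^c$ is covered by the three sets
\begin{gather*}
\mathcal N=\cX^c\cup\{f\le2\varepsilon\},\qquad \mathcal L=\cX\cap\{f\le2q_0\},\\
\mathcal E=\cX\cap\big(\{q\ge2\bar q\}\cup\{|\tilde f-f|\ge c_0q\}\big).
\end{gather*}
Indeed, outside these sets Lemma \ref{lem:pilot}(b) gives $q<2\bar q\le2^{d+2}f$. Then $f>2c_0q$, and so $\tilde f>c_0q$. A Gaussian tail bound, Lemmas \ref{lem:pilot} and \ref{lem:fit}, and \eqref{eq:count} and \eqref{eq:onT} give
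\begin{equation}\label{eq:offT}
\int_{\mathcal N}f\lesssim e^{-2\ell},\qquad \int_{\mathcal L}f\le2q_0|\cX|,\qquad \E\int_{\mathcal E}\bar q\lesssim\frac{|\cX|}n+\E W_0\lesssim\frac Dn .
\end{equation}

Define $\Delta=\sigma^2$ if $n\sigma^d\le1$, and $\Delta=\sigma^2kD/n$ otherwise. If $\sigma^2\ell\lesssim1$, then
\begin{equation}\label{eq:Delta}
\Delta\asymp\sigma^2\ell^{1+d/2}/(1+n\sigma^d).
\end{equation}

\begin{lemma}\label{lem:first}
For large $n$, the following hold.
\begin{itemize}
\item[(a)] $\E|\hat S(X)-\E[S\mid X]|^2\lesssim\Delta$.
\item[(b)] If $0<\sigma\le\sigma_*$, then $\sum_{1\le|\alpha|\le b}\sigma^{2|\alpha|}\,\E\int(\hat s_\alpha-s_\alpha)^2f\lesssim\Delta$.
\item[(c)] If $n\sigma^d>1$, then $\E\int(1-\one_\cT f/\tilde f)^2f\lesssim\ell D/n$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\sigma=0$, (a) is trivial. By Jensen's inequality, $\E s_\alpha(U)^4\lesssim1$. Also $\E[S\mid X]=X+\sigma s(U)$ lies in the unit ball, where $s=\nabla\log f$. Thus the error in (a) is pointwise at most $\min\{2,\sigma|\hat s-s|\}$. This proves (a) and (b) when $n\sigma^d\le1$, so assume $n\sigma^d>1$. Part (c) follows from \eqref{eq:onT} with $v=\tilde p_Q-p$, Lemma \ref{lem:fit}, \eqref{eq:offT} and \eqref{eq:count}.

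Off $\cT$ we have $\hat s_\alpha=0$. The Cauchy--Schwarz inequality gives $\int_{\mathcal N}s_\alpha^2f\lesssim e^{-\ell}$. Lemma \ref{lem:pilot}(a) and (b) give $\int_{\mathcal L}s_\alpha^2f\lesssim\ell^{|\alpha|}(q_0|\cX|+e^{-2\ell})$. For first derivatives we need a better bound on $\mathcal L$. Since $\operatorname{div}s(x)=\tr\Cov(\Theta\mid U=x)-d\ge-d$, integration by parts yields
\[
\int_{\{f\le2q_0\}}|s|^2f=-\int\min(f,2q_0)\operatorname{div}s\le d\int\min(f,2q_0)\lesssim q_0|\cX|+e^{-2\ell}\lesssim\frac{kD}n .
\]
There is no boundary term, because $f$ has Gaussian tails and $s$ grows at most linearly.

In Case I, on $Q\cap\cT$,
\[
\hat s_\alpha-s_\alpha=\frac{\partial^\alpha(\tilde p_Q-p)}{\tilde p_Q}-s_\alpha\,\frac{\tilde p_Q-p}{\tilde p_Q}.
\]
By Lemma \ref{lem:pilot}(a) and \eqref{eq:onT}, the contribution of $\cT$ is $O(W_\alpha+\ell^{|\alpha|}W_0)$. That of $\mathcal E\setminus\cT$ is $O(\ell^{|\alpha|}\int_{\mathcal E}\bar q)$. Since $\ell\asymp k$, we conclude that $\E\int(\hat s_\alpha-s_\alpha)^2f$ is $O(kD/n)$ for $|\alpha|=1$, and $O(\ell^CD/n)$ in general. This proves (a) in Case I. It also proves (b), because $\sigma\le\sigma_*$ implies Case I and $\sigma^2\ell^C\lesssim1$.

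In Case II, on $\cT$,
\[
\hat s-s=\frac{\nabla(\tilde p_Q-p)}{\tilde p_Q}-\frac{\nabla p}{p}\,\frac{\tilde p_Q-p}{\tilde p_Q},\qquad \Big|\frac{\nabla p}p\Big|^2\le M^2\le2k .
\]
So $\cT$ contributes $O(\sigma^2kD/n)$ to (a). On $\mathcal E$, the squared error in (a) is at most $4\le8\sigma^2k$, and \eqref{eq:offT} completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:upper}.} Put $\ell_1=\log(e+n\sigma^{2\beta+d})$. We show in three ranges of $\sigma$ that
\begin{equation}\label{eq:goal}
\E\|\hat g^\circ-g^\circ\|^2+|\varrho|^2\Delta\lesssim R(n,\sigma).
\end{equation}
Lemma \ref{lem:fw} is always applied conditionally on the earlier folds.

Some steps are common to the two ranges with $\sigma\le\sigma_*$. The fit on fold 4 uses $O(\log^3n)$ features, and $\log^3n/n\lesssim R(n,\sigma)$. It therefore suffices to bound the risk of one fit on $\cV_{h,j}$. The event $X\notin[-2,2]^d$ has probability $O(1/n)$ and $g^\circ$ is bounded, so this event adds $O(1/n)$ to the squared distance from $g^\circ$ to $\cV_{h,j}$. For a cube $B$ with center $x_B$, let $P_B$ be the Taylor polynomial of $r^\circ$ of degree $\lceil\beta\rceil-1$, taken at the point of the unit ball nearest to $x_B$. Its coefficients are bounded, and
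\begin{equation}\label{eq:taylor}
|r^\circ(S)-P_B(S)|\lesssim|S-x_B|^\beta .
\end{equation}
By \eqref{eq:tweedie} and Lemma \ref{lem:first}(b),
\begin{equation}\label{eq:plug}
\E\Big\|\sum_B\one_B(\hat P_B^\sharp-P_B^\sharp)\Big\|^2\lesssim\Delta .
\end{equation}

\medskip\noindent\textbf{Proof for $\sigma\le h_*$.} Take a dyadic $h\in[h_*,2h_*)$ and $j=0$. Jensen's inequality and \eqref{eq:taylor} give
\[
\Big\|\sum_B\one_B(g^\circ-P_B^\sharp)\Big\|^2\lesssim\E(h+\sigma|Z|)^{2\beta}\lesssim h_*^{2\beta}.
\]
Also $\dim(\cV_{h,0})/n\lesssim h_*^{2\beta}$. Lemma \ref{lem:fw}, \eqref{eq:plug} and \eqref{eq:Delta} prove \eqref{eq:goal}.

\medskip\noindent\textbf{Proof for $h_*<\sigma\le\sigma_*$.} Here $n\sigma^d>1$. Take a dyadic $h\in[\sigma\sqrt{\ell_1},2\sigma\sqrt{\ell_1})$. Call $\theta$ \emph{near} $B$ if $|\theta-x_B/\sigma|\le A_1\sqrt{\ell_1}$, for a large constant $A_1$. On $B$, split $g^\circ-P_B^\sharp=\E[(r^\circ-P_B)(S)\mid X]$ according to whether $\Theta$ is near $B$. If $X\in B$ and $\Theta$ is not near $B$, then $|Z|\ge(A_1-\sqrt d)\sqrt{\ell_1}$. By Jensen's inequality and \eqref{eq:taylor}, the parts that are not near have total squared norm $O(\sigma^{2\beta}e^{-\ell_1})$.

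The near part equals $a_B(U)/f(U)$, where
\[
a_B(x)=\int_{\theta\text{ near }B}(r^\circ-P_B)(\sigma\theta)\,\phi(x-\theta)\,dG(\theta).
\]
For $x\in B/\sigma$ and $\theta$ near $B$, the exponent $t=|x-\theta|^2/2$ is $O(\ell_1)$. A Taylor polynomial of $e^{-t}$ of degree $O(\ell_1)$ has relative error at most $e^{-\ell_1}$ on this range. Substituting it into $a_B$ gives $v_B\in\cP_j$, with $j\lesssim\ell_1$, such that on $B/\sigma$,
\[
|v_B-a_B|\lesssim\sigma^\beta\ell_1^{\beta/2}e^{-\ell_1}f,\qquad |v_B|\lesssim\sigma^\beta\ell_1^{\beta/2}f .
\]
For large $n$, $j\le\log^2n$. The function $v=\sum_B\one_B(X)\{\hat P_B^\sharp(X)+(\one_\cT v_B/\tilde f)(U)\}$ belongs to $\cV_{h,j}$. By \eqref{eq:plug} and Lemma \ref{lem:first}(c),
\[
\E\|v-g^\circ\|^2\lesssim\frac1n+\Delta+\sigma^{2\beta}e^{-\ell_1}+\sigma^{2\beta}\ell_1^\beta\,\frac{\ell D}n\lesssim\frac1{n\sigma^d}.
\]
For the last step, we used $e^{\ell_1}\ge n\sigma^{2\beta+d}$ and $D\lesssim\ell^{d/2}\sigma^{-d}$. We also used that a positive power of $\sigma\le\sigma_*$ absorbs any fixed power of $\log n$. Finally, $\dim\cV_{h,j}\lesssim(\ell_1/h)^d\lesssim\ell_1^{d/2}\sigma^{-d}$, so Lemma \ref{lem:fw} proves \eqref{eq:goal}.

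\medskip\noindent\textbf{Proof for $\sigma>\sigma_*$.} Now $n\sigma^{2\beta+d}\ge\sqrt n$, so $\ell\asymp\ell_1\asymp\log n$. It follows that $R(n,\sigma)\asymp D/n+|\varrho|^2\Delta$. By \eqref{eq:count}, $\dim\cV_*\lesssim D+\ell^{d/3}|\cX|\lesssim D$. It remains to approximate $g^\circ$ in $\cV_*$ with expected squared error $O(D/n)$.

Regard $g^\circ$ as a function of $U$. Then $g^\circ=(H+1)p_u/p$, where $u(\theta)=r^\circ(\sigma\theta)/(H+1)$. On $Q\cap\cT$, use $(H+1)v/\tilde p_Q$ with $v$ from Lemma \ref{lem:approx}. The error is
\[
(H+1)\frac{v-p_u}{\tilde p_Q}-g^\circ\,\frac{\tilde p_Q-p}{\tilde p_Q}.
\]
By \eqref{eq:onT} and Lemmas \ref{lem:pilot}--\ref{lem:fit}, its expected squared norm over $\cT$ is $O(D/n)$.

On $\cX\setminus\cT$, use the function $\bar g$ that equals the Lebesgue average of $g^\circ$ on each cell. Outside $\cX$, use zero. These are bounded, so $\mathcal N$ and $\mathcal E$ contribute $O(D/n)$ by \eqref{eq:offT}. For $\mathcal L$, differentiate the posterior to get
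\[
|\nabla g^\circ(x)|^2=|\Cov\{r^\circ(S),\Theta\mid U=x\}|^2\lesssim\tr\Cov(\Theta\mid U=x)=\operatorname{div}\E[\Theta\mid U=x].
\]
Since $|\Theta|\le M\le\bar M$, the divergence theorem gives $\int_\cX|\nabla g^\circ|^2\,dx\lesssim|\cX|$. The cells have side at most $\ell^{-1/3}$. The Poincar\'e inequality on each cell and \eqref{eq:count} now give
\[
\int_{\mathcal L}(g^\circ-\bar g)^2f\le2q_0\int_\cX(g^\circ-\bar g)^2\,dx\lesssim\ell^{-2/3}q_0|\cX|\lesssim\frac Dn .
\]
Lemma \ref{lem:fw} proves \eqref{eq:goal}.

\medskip\noindent\textbf{The error components.} By \eqref{eq:split}, \eqref{eq:goal} and Lemma \ref{lem:first}(a), $\E\|\check g-g\|^2\lesssim R(n,\sigma)$. Fold 5 adds a constant to $\check g$, which leaves $\Var^{(0)}(\check g-g)$ unchanged. This gives the bound on the reducible error. Since $\E Y=\E\tau_T$, the bias is the centered average of $Y_i-\check g(X_i)$ over fold 5. Its second moment is $O(\{1+\E\|\check g-g\|^2\}/n)=O(1/n)$. Finally, $R(n,\sigma)\gtrsim1/n$ and $\sup_\sigma R(n,\sigma)\to0$, which give the remaining claims.\qed

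\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Take $b=\lceil\beta\rceil$. In every construction, $\tau_T=\varrho'S+\eta$ with $\eta\in\{-1,1\}$, so $\Var(\tau_T\mid S)\le1$. Since $Y=\varrho'X+\eta+\xi$, the data can be simulated from $(X,\eta)$. The vector $S$ lies in one of $J$ separated sites, whose label $I$ is uniform on $\{1,\dots,J\}$.

We use orthonormal coordinates in which $\varrho=(|\varrho|,0,\dots,0)'$. This changes H\"older norms by at most a constant factor. A linear function $s\mapsto a's$ satisfies the bounds of Assumption \ref{ass:class} with constant $2|a|$ in any such coordinates. We start with a form of Assouad's lemma.

\begin{lemma}\label{lem:assouad}
Let $F_\epsilon\in\cF(\beta,H)$, $\epsilon\in\{-1,1\}^{J\times N}$, have the form above, with best predictors $g_\epsilon$. Let $P_*$ be a law of $(I,X)$ with $I$ uniform, and suppose the law of $(I,X)$ under each $F_\epsilon$ is at least $P_*/2$. Assume the following.
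\begin{itemize}
\item[(i)] If one sign of $\epsilon$ is changed, the two laws of $(I,X,\eta)$ have $\chi^2$-divergence at most $1/(2n)$.
\item[(ii)] There are $t>0$ and functions $g_*,e_1,\dots,e_N$ of $(I,X)$, with $e_1,\dots,e_N$ orthonormal under each $P_*(\cdot\mid I=i)$, such that $\bar g_\epsilon=g_*+t\sum_l\epsilon_{Il}e_l$ satisfies $\|g_\epsilon-\bar g_\epsilon\|_{P_*}\le t\sqrt N/4$ for all $\epsilon$.
\end{itemize}
Then $\mathcal M(n,\sigma)\ge t^2N/32$.
\end{lemma}

\begin{proof}
The functions $\sqrt J\,\one\{I=i\}e_l$ are orthonormal in $L^2(P_*)$, and $\bar g_\epsilon-g_*$ has coefficients $t\epsilon_{il}/\sqrt J$. Estimate $\epsilon_{il}$ by the sign of the corresponding coefficient of $\hat g-g_*$. By (i) and Pinsker's inequality, neighboring $n$-sample laws are within $1/2$ in total variation. For uniform $\epsilon$, each sign is thus wrong with probability at least $1/4$. Hence $\E\|\hat g-\bar g_\epsilon\|_{P_*}^2\ge t^2N/4$, and $\E\|\hat g-g_\epsilon\|_{P_*}^2\ge t^2N/8-t^2N/16$. Returning to the law under $F_\epsilon$ costs a factor $2$.
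\end{proof}

We will check (ii) with the following bound. For any variable $V$ and any guess $\hat I(X)$ of the label,
\begin{equation}\label{eq:label}
\E\{\E[V\mid I,X]-\E[V\mid X]\}^2\le3\,(\E V^4)^{1/2}\,\P(\hat I\ne I)^{1/2}.
\end{equation}
To prove it, draw $I'$ as a conditionally independent copy of $I$ given $X$, and write $v(I,X)=\E[V\mid I,X]$. The left side equals $\frac12\E\{v(I,X)-v(I',X)\}^2$. Now use the Cauchy--Schwarz inequality and $\P(I\ne I')\le2\P(\hat I\ne I)$.

The next lemma constructs the perturbations at one site. For a radius $\rho$, let $\pi$ be uniform on $[-\rho,\rho]^d$. Put $f_0=\pi*\phi$, let $\|\cdot\|_0$ be the norm of $L^2(f_0)$, and define
\[
\cK u(x)=f_0(x)^{-1}\int u(\theta)\phi(x-\theta)\,d\pi(\theta).
\]

\begin{lemma}\label{lem:site}
Let $\lambda\ge1$ and $0<\sigma\le1$. There is an integer $j\asymp k(\lambda)$ with $1\le j\le\lambda$ for which the following holds. With $\rho=\min\{\sqrt j,M/(2\sqrt d)\}$, there is a space $\mathcal U$ of polynomials, of dimension $N=j^d$, such that every $u\in\mathcal U$ satisfies $\int u\,d\pi=0$ and
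\[
\|\partial_1\cK u\|_0^2\ge\frac j4\|\cK u\|_0^2,\qquad
N\max_{|\alpha|\le b}\ \sup_{[-2\rho,2\rho]^d}|\partial^\alpha u|\lesssim e^{\lambda/4}\|\cK u\|_0 .
\]
\end{lemma}

\begin{proof}
First let $j\ge1$ be arbitrary, and work in one coordinate. The score $s=f_0'/f_0$ satisfies $s'\ge-1$ and $|s(x)+x|\le\rho$, so $s^2\ge x^2/2-\rho^2$. For $v=\cK u$ and $\psi=v\sqrt{f_0}$, integration by parts gives
\[
\int(v')^2f_0=\int\Big\{(\psi')^2+\Big(\frac{s^2}4+\frac{s'}2\Big)\psi^2\Big\}\ge\int\Big\{(\psi')^2+\frac{x^2}8\psi^2\Big\}-\Big(\frac j4+\frac12\Big)\int\psi^2 .
\]
The operator $-\partial^2+x^2/8$ has eigenvalues $(2i+1)/\sqrt8$ for $i\ge0$. If $\psi$ is orthogonal to its first $j$ eigenfunctions, the right side is at least $(j/4)\int\psi^2$. Together with $\int u\,d\pi=0$, these are $j+1$ linear conditions. They hold on a $j$-dimensional space of polynomials of degree at most $2j$. Let $\mathcal U$ be the tensor product of this space with the polynomials of degree less than $j$ in each other coordinate. Since $\pi$, $f_0$ and $\cK$ are products, the mean-zero property and the first inequality follow.

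Let $u\in\mathcal U$. The Legendre polynomial of degree $i$ is at most $(2|z|+1)^i$ in modulus at $z\in\mathbb C$. Expanding $u$ in these polynomials gives $|u|\le C^j\|u\|_{L^2(\pi)}$ on the complex polydisc of radius $3\rho$. By Cauchy's estimate,
\begin{equation}\label{eq:cauchy}
\sup_{[-2\rho,2\rho]^d}|\partial^\alpha u|\le C^j\alpha!\,\rho^{-|\alpha|}\|u\|_{L^2(\pi)}\qquad\text{for all }\alpha .
\end{equation}
Let $\tilde u$ be the polynomial with $\E\tilde u(\theta+Z)=u(\theta)$ for all $\theta$. Its Hermite expansion gives $\E\tilde u(\theta+Z)^2=\sum_\alpha\{\partial^\alpha u(\theta)\}^2/\alpha!$. Only indices with every $\alpha_i\le2j$ contribute, and $2j/\rho^2\ge2$. So \eqref{eq:cauchy} yields $\|\tilde u\|_0\le(2j/\rho^2)^{Cj}\|u\|_{L^2(\pi)}$. On the other hand,
\[
\|u\|_{L^2(\pi)}^2=\int\tilde u\,(\cK u)\,f_0\le\|\tilde u\|_0\|\cK u\|_0 .
\]
Thus $\|u\|_{L^2(\pi)}\le(2j/\rho^2)^{Cj}\|\cK u\|_0$. Use \eqref{eq:cauchy} again, with $\rho\ge1/(2\sqrt d)$. After increasing $C$, the second inequality holds with $(2j/\rho^2)^{Cj}$ in place of $e^{\lambda/4}$.

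Finally, take $j=\max\{1,\lfloor c\,k(\lambda)\rfloor\}$ for a small constant $c$. Then $2j/\rho^2\le8d(e+\sigma^2\lambda)$. If $j>1$, the definition of $k(\lambda)$ gives $(2j/\rho^2)^{Cj}\le e^{\lambda/4}$. If $j=1$, this factor is bounded by a constant.
\end{proof}

Given $\lambda$ and a large constant $A_2$, let $\theta_1,\dots,\theta_J$ be the points of $A_2\sqrt\lambda\,\mathbb Z^d$ in the ball of radius $M/2$. The sites for $\Theta$ are $\theta_i+[-\rho,\rho]^d$, and they lie in the ball of radius $M$. We have $J\asymp\{1+M/(A_2\sqrt\lambda)\}^d$. The nearest center to $U$ identifies $I$ unless $|Z|\ge A_2\sqrt\lambda/4$. Treating $\sigma^2\lambda\le1$ and $\sigma^2\lambda>1$ separately in \eqref{eq:kD}, we obtain
\begin{equation}\label{eq:sites}
J\lesssim M^d,\qquad JN\gtrsim A_2^{-d}D(\lambda)\ge A_2^{-d}M^d,\qquad \P(\hat I\ne I)\lesssim e^{-A_2^2\lambda/64},
\end{equation}
with constants independent of $A_2$. In the next two constructions, $\delta^2=c_1J/n$. We first choose $c_1$ small, independently of $A_2$, and then choose $A_2$ large. Under $P_*$, $\Theta-\theta_I$ has law $\pi$ and is independent of $I$.

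\medskip\noindent\textbf{The cost of learning $r$ when $\sigma>h_*$.} Take $\lambda=\log(e+n\sigma^{2\beta+d})$, so that $M^d/n\asymp\sigma^{2\beta}e^{-\lambda}$. Choose $u_1,\dots,u_N\in\mathcal U$ with $\cK u_l$ orthonormal in $L^2(f_0)$. Let $\Theta$ have its law under $P_*$, and set
\[
\E[\eta\mid\Theta]=V_\epsilon:=\delta\sum_l\epsilon_{Il}u_l(\Theta-\theta_I).
\]
Extend this function of $\Theta$ by smooth cutoffs supported on the disjoint cubes $\theta_i+[-2\rho,2\rho]^d$. By Lemma \ref{lem:site}, its derivatives up to order $b$ are $O(\delta e^{\lambda/4})=O(\sqrt{c_1}\sigma^\beta)$. As a function of $S=\sigma\Theta$, it has H\"older norm $O(\sqrt{c_1})$. For small $c_1$, we therefore have $F_\epsilon\in\cF(\beta,3)$ and $|V_\epsilon|\le1/2$.

Given $(I,X)$, the mean of $\eta$ is $\delta\sum_l\epsilon_{Il}\cK u_l(U-\theta_I)$. The divergence in (i) is thus $O(\delta^2/J)=O(c_1/n)$. For (ii), take $t=\delta$, $e_l=\cK u_l(U-\theta_I)$ and $g_*=\varrho'\E[S\mid X]$. By \eqref{eq:label} with $V=V_\epsilon$, and by \eqref{eq:sites},
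\[
\|g_\epsilon-\bar g_\epsilon\|_{P_*}^2\lesssim\sigma^{2\beta}e^{-A_2^2\lambda/128},\qquad t^2N\gtrsim c_1A_2^{-d}\sigma^{2\beta}e^{-\lambda}.
\]
So (ii) holds for large $A_2$, uniformly in $\lambda\ge1$. Lemma \ref{lem:assouad} gives
\begin{equation}\label{eq:low1}
\mathcal M(n,\sigma)\gtrsim D\big(\log(e+n\sigma^{2\beta+d})\big)/n .
\end{equation}

\medskip\noindent\textbf{The cost of learning to shrink.} Suppose $n\sigma^d\ge1$, and take $\lambda=\ell$, so that $M^d/n\asymp e^{-\lambda}$. Put $a=1/2$ if $\sigma^2\ell\le1$, and $a=0$ otherwise. Let $z=|\varrho|+a$. We may assume $z>0$, since \eqref{eq:low2} below is otherwise trivial. Choose $u_1,\dots,u_N\in\mathcal U$ such that the functions $2j^{-1/2}\partial_1\cK u_l$ are orthonormal. By Lemma \ref{lem:site}, $\|\cK u_l\|_0\le1$.

Given $I=i$, let $\Theta-\theta_i$ have law $(1+u_{\epsilon,i})\pi$, where $u_{\epsilon,i}=\delta\sum_l\epsilon_{il}u_l$. For small $c_1$, $|u_{\epsilon,i}|\le1/16$ on the support of $\pi$, so this is a probability law. Set $\E[\eta\mid S]=aS_1$. Then $r(s)=zs_1$ and $F_\epsilon\in\cF(\beta,3)$.

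With $x=U-\theta_i$, the density of $(I,U,\eta)$ at $I=i$ is at least $f_0(x)/(8J)$. Write $\vartheta$ for the first coordinate function. The identity $\partial_1\cK u=\cK(\vartheta u)-(\cK\vartheta)(\cK u)$ shows that changing $\epsilon_{il}$ changes this density by
\[
\pm\frac\delta Jf_0\Big[\{1+\eta a\sigma(\theta_{i1}+\cK\vartheta)\}\cK u_l+\eta a\sigma\,\partial_1\cK u_l\Big].
\]
Here $|\sigma(\theta_{i1}+\cK\vartheta)|\le1$ and $a^2\sigma^2j\le1$. The divergence in (i) is therefore $O(\delta^2/J)=O(c_1/n)$.

The best predictor is $g_\epsilon=z(X_1-\sigma\E_\epsilon[Z_1\mid X])$, where the subscript $1$ denotes the first coordinate. With $v=\cK u_{\epsilon,I}$,
\[
-\E_\epsilon[Z_1\mid I,X]=\Big(\partial_1\log f_0+\frac{\partial_1v}{1+v}\Big)(U-\theta_I).
\]
Take
\[
g_*=z\{X_1+\sigma\,\partial_1\log f_0(U-\theta_I)\},\quad e_l=2j^{-1/2}\partial_1\cK u_l(U-\theta_I),\quad t=z\sigma\delta\sqrt j/2 .
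\]
Since $|v|\le1/16$, dropping the denominator $1+v$ causes an error of norm at most $t\sqrt N/8$. By \eqref{eq:label} with $V=Z_1$, revealing $I$ causes a squared error $O(z^2\sigma^2e^{-A_2^2\lambda/128})$, under $F_\epsilon$ and hence under $P_*$. By \eqref{eq:sites}, $t^2N\gtrsim c_1A_2^{-d}z^2\sigma^2e^{-\lambda}$. So (ii) holds for large $A_2$, and
\begin{equation}\label{eq:low2}
\mathcal M(n,\sigma)\gtrsim(|\varrho|+a)^2\sigma^2k(\ell)D(\ell)/n .
\end{equation}

\medskip\noindent\textbf{The cost of learning $r$ when $\sigma\le h_*$.} Let $S$ be uniform on the $J$ points of $A_2h_*\mathbb Z^d$ in the unit ball, so that $J\gtrsim(A_2h_*)^{-d}$. At the $i$th point, set $\E[\eta\mid S]=t\epsilon_i$ with $t=c_2h_*^\beta$. Interpolation by smooth bumps of width $h_*$ shows that $F_\epsilon\in\cF(\beta,3)$ for small $c_2$. Apply Lemma \ref{lem:assouad} with $N=1$, $e_1=1$, $g_*=\varrho'\E[S\mid X]$, and $P_*$ the common law of $(I,X)$. By \eqref{eq:label}, the squared error in (ii) is at most $3t^2\P(|Z|\ge A_2/2)^{1/2}$, so (ii) holds for large $A_2$. The divergence in (i) is $O(c_2^2A_2^d/n)$, so (i) holds after decreasing $c_2$. Hence
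\begin{equation}\label{eq:low3}
\mathcal M(n,\sigma)\gtrsim n^{-2\beta/(2\beta+d)} .
\end{equation}

\medskip\noindent\textbf{Combining the bounds.} Suppose first that $\sigma\le h_*$. For large $n$ we have $\sigma^2\ell\le1$, so $a=1/2$. If $n\sigma^d\ge1$, then \eqref{eq:low2} and \eqref{eq:low3} give the first line of \eqref{eq:rate}. If $0<n\sigma^d<1$, use that $\mathcal M(n,\sigma)$ is nonincreasing in $n$. Applying \eqref{eq:low2} at sample size $\lceil\sigma^{-d}\rceil$ gives $\mathcal M(n,\sigma)\gtrsim\sigma^2$, which with \eqref{eq:low3} again gives the first line. For $\sigma=0$, \eqref{eq:low3} suffices.

The second line of \eqref{eq:rate} follows from \eqref{eq:low1}. In the third range, $\ell$ and $\log(e+n\sigma^{2\beta+d})$ are both of order $\log n$. Then \eqref{eq:low1} gives $k_n^d/n$, and \eqref{eq:low2} gives $|\varrho|^2\sigma^2k_n^{d+1}/n$.\qed

\subsection{Proof of Corollary \ref{cor:peak}}

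With $t=n\sigma^d$, the second term in the first line of \eqref{eq:rate} equals
\[
n^{-2/d}\,t^{2/d}\log^{1+d/2}(e+t)/(1+t).
\]
It has order $n^{-2/d}$ at $t=1$. Uniformly in $\sigma$, it is $O(n^{-2/d})$ if $d\ge3$, and $O(\log^2n/n)$ if $d\le2$. With $t=n\sigma^{2\beta+d}>1$, the second line equals $h_*^{2\beta}\,t^{-d/(2\beta+d)}\log^{d/2}(e+t)$, which is $O(h_*^{2\beta})$. The third line is $O(\log^{d+1}n/n)$. This proves the first claim, since $2/d<2\beta/(2\beta+d)$ exactly when $d(\beta-1)>2\beta$. For fixed $\sigma>0$ we have $k_n\sim\log n/\log\log n$, which proves the second.\qed

\end{document}
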